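# Approximation Thresholds for Dictionary Selection under Restricted Strong Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how well dictionary selection can be approximated in polynomial time. The task is to keep $m$ atoms from a pool so that many targets are each explained by $s$ of them. We give an algorithm that assumes nothing about the pool and competes with every solution whose supports have smallest eigenvalue at least $\lambda$. Its ratio is arbitrarily close to
$$\mathbb E\left[\frac{\lambda J}{s+\lambda(J-1)}\right],\qquad J=\min\{\mathrm{Poisson}(s),s\}.$$
When each target may have its own covariance matrix, exceeding this ratio is NP-hard for every $s\ge2$ and every $\lambda$. If instead the whole pool has $2s$-sparse eigenvalues at least $\lambda$, the threshold is $\lambda(1-s^se^{-s}/s!)$ up to a factor $1-1/s$. Both thresholds persist, up to an additive $O(\lambda/s+1/s^2)$, when all targets share one covariance matrix. Earlier guarantees were quadratic in $\lambda$ or deteriorated with the largest sparse eigenvalue. All results also hold for non-negative weights.

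## 1 Introduction

Denoising, inpainting and compression rely on a dictionary in which every signal of interest has a short description. Krause and Cevher [13] proposed assembling such a dictionary from a finite pool of candidate atoms. The same problem arises when many regression tasks must share a small set of features. Its objective is not submodular, since atoms that are useless separately can be valuable together. Constant factor algorithms are known under spectral assumptions [6, 11], but the best achievable factor has remained open.

Our question is motivated by an idea that Gurumoorthy and Dhurandhar [12] used for streaming prototype selection. Restricted strong concavity (RSC) bounds the value of every set from above by a sum of squared gradient entries. Restricted smoothness (RSM) shows that a short step recovers a fraction of that sum. One can therefore score elements separately and lose only the ratio of the two curvatures.

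Two of our lemmas for dictionary selection resemble the halves of this sandwich. In the lower bound we take the step on a *random* support, so that only the smoothness of single coordinates is charged. In the upper bound we allow the gradient to be taken away from the origin.

Our first algorithm, DictDraw, needs good conditioning only on the supports that it competes with. This suits overcomplete pools, which often contain nearly dependent atoms. Our second algorithm, DictThin, does better for large $s$ when the whole pool is well conditioned on sparse sets.

We complement them with impossibility results for *constant* $s$. There the best support for each target can be found by enumeration, so the difficulty lies entirely in choosing the dictionary.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $K_S$ for the principal submatrix of $K$ on $S$.

**Definition 1 (Sparse eigenvalues).** $\lambda_{\min}(K,k)$ and $\lambda_{\max}(K,k)$ are the smallest and largest eigenvalues of $K_S$ over all $|S|\le k$. Up to a factor 2, they are the RSC and RSM parameters of $2b^\top w-w^\top Kw$.

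**Definition 2 (Poisson ratios).** Let $s\ge2$, $0<\lambda\le1$ and $0\le\mu\le\lambda$. Put
$$\varphi(j)=\frac{\lambda j}{s+(\lambda-\mu)(j-1)}\quad(0\le j\le s),\qquad \varphi(j)=\varphi(s)\quad(j>s).$$
This function is nondecreasing and concave. For $N\sim\mathrm{Poisson}(s)$, define
$$\rho_s(\lambda,\mu)=\mathbb E\varphi(N),\qquad c_s=\frac{\mathbb E\min\{N,s\}}s=1-\frac{s^se^{-s}}{s!}.$$

Thus $\rho_s(\lambda,\lambda)=\lambda c_s$ and $\rho_s(\lambda,0)\ge\lambda c_s/(1+\lambda)$. By Stirling's formula, $1-c_s\sim1/\sqrt{2\pi s}$.

We use one standard comparison. If $B$ is a sum of independent Bernoulli variables and $g$ is convex, then
$$\mathbb E g(B)\le \mathbb E g(\mathrm{Poisson}(\mathbb EB)).\tag{2.1}$$
To see this, replace the summands by Poisson variables one at a time, using $g(a+k)\ge g(a)+k(g(a+1)-g(a))$ for integers $k\ge0$.

## 3 Problem Statement

There are $n$ atoms and $T$ targets. Target $t$ is given by a positive semidefinite matrix $K_t$ with unit diagonal and a vector $b_t$ in its range. They hold the correlations among the atoms and between the atoms and the target. Weights lie in $\mathcal W$, which is either $\mathbb R^n$ or $\mathbb R^n_+$. Define
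$$l_t(w)=2b_t^\top w-w^\top K_tw,\qquad f_t(S)=\max_{w\in\mathcal W,\ \mathrm{supp}(w)\subseteq S}l_t(w).$$
So $f_t(S)$ is the variance explained by $S$. A maximizer $\zeta=\zeta_t^{(S)}$ cannot be improved by rescaling, which gives
$$f_t(S)=b_t^\top\zeta=\zeta^\top K_t\zeta.\tag{3.1}$$

Given $2\le s\le m\le n$, our objective is:
$$\text{Maximize } F(D)=\sum_{t=1}^T\ \max_{S\subseteq D,\,|S|\le s}f_t(S)\quad\text{s.t. } |D|\le m.$$
Let $\mathrm{OPT}$ be the optimum. Let $\mathrm{OPT}_\lambda$ be the optimum when target $t$ may only use supports with $(K_t)_S\succeq\lambda I$. We study two problems.

- **Problem A.** The pool is arbitrary, and $F(D)$ is compared with $\mathrm{OPT}_\lambda$.
- **Problem B.** Every $\lambda_{\min}(K_t,2s)$ is at least $\lambda$, and $F(D)$ is compared with $\mathrm{OPT}$.

Note that $\mathrm{OPT}_\lambda=\mathrm{OPT}$ as soon as every $\lambda_{\min}(K_t,s)\ge\lambda$.

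An instance is *common* if all $K_t$ are equal, as in [6, 13]. General instances cover multi-task regression and signals observed on different coordinates. Input data and the parameters $\lambda,\mu$ are rational.

## 4 Related Work

Krause and Cevher [13] gave guarantees with an additive error depending on coherence. Das and Kempe [6] obtained the ratio $(1-1/e)\gamma/\lambda_{\max}(K,s)$, where $\gamma\ge\lambda_{\min}(K,s)$ is the submodularity ratio at the empty set. Their proof already contains the sandwich for least squares, and [9, 12] give it for RSC and RSM functions. The denominator in their ratio can be of order $s$.

Fujii and Soma [11] treat general RSC and RSM utilities. For least squares their ratio is $r^2(1-e^{-1/r})$, where $r=\lambda_{\min}(K,2s)/\lambda_{\max}(K,2)$. To our knowledge, these are the best previous bounds. Work on two-stage submodular maximization [2] requires each $f_t$ to be submodular. Hardness results for a single sparse regression [14, 15] require the sparsity to grow.

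Several of our tools are borrowed. Sampling a support is Maurey's method [17, 19], and the relaxation in DictDraw is of the Boolean, or perspective, type [16]. The uncorrelated weights in DictThin are modeled on priority sampling [8]. The constant $c_s$ is the known threshold for multi-coverage [3, 4], which corresponds to an orthonormal pool. The hashing in our reductions follows Feige's partition systems [10] as developed in [3, 7]. The reduction for common instances uses the number-on-the-forehead pattern of [5].

## 5 Methods and Results

We first describe DictDraw and its guarantee, and then show that the guarantee cannot be improved. After that we turn to DictThin. Full proofs are in Appendix A.

### 5.1 Algorithmic Description for DictDraw

Let $J=\min\{\mathrm{Binomial}(m,s/m),s\}$ and $\alpha_j=s\lambda/(s+\lambda(j-1))$. Set
$$a_1=\frac{\mathbb E[\alpha_JJ]}s,\qquad a_2=\frac{\mathbb E[\alpha_J^2J(J-1)]}{s^2},\qquad a_3=\frac{\mathbb E[\alpha_J^2J]}s.$$
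The algorithm maximizes the concave function
$$\sum_t\Big(2a_1b_t^\top w_t-a_2w_t^\top K_tw_t-a_3\sum_i\frac{w_{ti}^2}{z_{ti}}\Big)\tag{5.1}$$
subject to $w_t\in\mathcal W$, $0\le z_{ti}\le x_i\le1$, $\sum_iz_{ti}=s$ and $\sum_ix_i=m$. If $z_{ti}=0$, we require $w_{ti}=0$ and read the quotient as zero.

> **Algorithm 1: DictDraw**
>
> 1. Solve (5.1) to additive accuracy $\epsilon\max_{t,i}f_t(\{i\})$.
> 2. Draw $m$ atoms independently from the distribution $x/m$. Let $D$ be the set of atoms drawn.
> 3. For each $t$, accept each draw $i$ independently with probability $z_{ti}/x_i$. Let $S_t$ be the set of atoms in the first $s$ accepted draws, or in all of them if there are fewer.
> 4. Return $D$ and the supports $S_t$.

Without the $a_2$ term, maximizing (5.1) over non-negative $w_t$ leaves a multiple of $\sum_iz_{ti}\max\{\nabla_i l_t(0),0\}^2$. This is the score of [12]. The $a_2$ term charges for the correlation between different draws.

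### 5.2 Theoretical Guarantees

The next two lemmas resemble the two halves of the sandwich. They concern one target, so we drop the index $t$.

**Lemma 5.1.** *Let $z\ge0$ sum to $s$, and let $w\in\mathcal W$ vanish wherever $z$ does. Let $S$ be the set of atoms in $j$ independent draws from $z/s$. For every $\alpha\ge0$,*
$$\mathbb Ef(S)\ge\frac js\left[2\alpha b^\top w-\alpha^2\Big(\frac{j-1}s\,w^\top Kw+\sum_i\frac{w_i^2}{z_i}\Big)\right].$$

*Proof Sketch.* Give each draw $i$ the weight $\alpha w_i/z_i$ and expand $l$. ∎

**Lemma 5.2.** *Let $\mu>0$, and let $K-\mu I$ be the Gram matrix of vectors $h_1,\dots,h_n$. For every vector $y$ and every set $S$,*
$$f(S)\le\|y\|^2+\frac1\mu\sum_{i\in S}\big(b_i-\langle y,h_i\rangle\big)^2.$$

*Proof Sketch.* Replace the Gram term by a tangent plane, after which the coordinates separate. ∎

**Theorem 5.3 (Guarantee for an arbitrary pool).** *DictDraw runs in time polynomial in the input size and $1/\epsilon$, even when $s$ is part of the input. It satisfies*
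$$\mathbb EF(D)\ge\mathbb E\sum_tf_t(S_t)\ge(\rho_s(\lambda,0)-\epsilon)\,\mathrm{OPT}_\lambda.$$

*Proof Sketch.* By Lemma 5.1, the rounding attains the value of (5.1). RSC on the benchmark's supports bounds the norm of its weights, and hence bounds that value from below. ∎

In particular, $\lambda_{\min}(K,s)\ge\lambda$ alone gives a ratio of order $\lambda$, whatever the largest sparse eigenvalue is.

### 5.3 Impossibility Results

We say that *gap $r$ is NP-hard* if, given an instance and a number $\Theta>0$, it is NP-hard to distinguish $\mathrm{OPT}_\lambda\ge\Theta$ from $\mathrm{OPT}\le r\Theta$.

**Theorem 5.4 (General instances).** *Fix $s\ge2$, $0<\lambda\le1$, $0\le\mu\le\lambda$ and $\epsilon>0$. Gap $\rho_s(\lambda,\mu)+\epsilon$ is NP-hard on instances with every $K_t\succeq\mu I$.*

*Proof Sketch.* We reduce from Label Cover. A consistent labeling gives every target $s$ useful atoms whose noise components cancel. If no good labeling exists, a typical target gets no cancellation, and its supply of useful atoms is no better than Poisson. ∎

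**Theorem 5.5 (Common instances).** *Fix $s\ge3$ and $0<\mu\le\lambda\le1$. On common instances with $K\succeq\mu I$, the following gap is NP-hard:*
$$\frac{\lambda c_s}{1+(\lambda-\mu)c_s}+\frac{\lambda(3s+1/\mu)}{(s-1)^2}.$$

*Proof Sketch.* An atom now has a single noise vector, which must cancel in many different supports. We build it from $s-1$ coordinates, each recording what the atom has in common with one partner. Lemma 5.2 then controls every support, including those that borrow atoms meant for other targets. ∎

### 5.4 Algorithmic Description for DictThin

Independent draws can repeat an atom, which is wasteful when the pool is well conditioned. DictThin decides on each atom once.

> **Algorithm 2: DictThin**
>
> 1. If $m$ is at most a constant $m_0(s)$, return the best dictionary by enumeration.
> 2. Choose $x\in[0,1]^n$ with $\sum_ix_i\le m$, and for each $t$ a distribution $q_t$ on sets of size at most $s$ with marginals $z_{ti}\le x_i$. Use linear programming to maximize $\sum_t\mathbb E_{S\sim q_t}f_t(S)$.
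> 3. Put each atom $i$ in $D_0$ independently with probability $x_i$.
> 4. Return $D=D_0$ if $|D_0|\le m$. Otherwise return a uniformly random $m$-subset of $D_0$.

The analysis must cut a random set down to size without creating correlations. The following lemma does this.

**Lemma 5.6.** *Let $A$ be a finite set and $k\ge2$. There is a random vector $\xi\in\mathbb R_+^A$, supported within a uniformly random subset of size $\min\{k,|A|\}$, such that for distinct $i,j\in A$,*
$$\mathbb E\xi_i=1,\qquad\mathbb E\xi_i\xi_j=1,\qquad\mathbb E\xi_i^2=\max\Big\{1,\frac{|A|-1}{k-1}\Big\}.$$

*Proof Sketch.* Give the selected elements one common random weight. ∎

**Theorem 5.7 (Guarantee for a well conditioned pool).** *For every fixed $s\ge2$, DictThin runs in polynomial time. On Problem B it satisfies*
$$\mathbb EF(D)\ge(1-1/s)\,\lambda c_s\,\mathrm{OPT}.$$

*Proof Sketch.* RSC between two independent samples from $q_t$ controls the mean of their weights. Lemma 5.6 reproduces that mean on $s$ atoms of $D$. ∎

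In terms of $\lambda$, the earlier ratios are at most $(1-1/e)\lambda$. Theorem 5.7 exceeds this for every $\lambda$ once $s\ge5$.

### 5.5 The Resulting Thresholds

For fixed $s$ and $\lambda$, the *threshold* of a problem is the supremum of the expected ratios attained by randomized polynomial-time algorithms.

**Corollary 5.8.** *Unless $\mathrm{NP}=\mathrm{RP}$, the thresholds are as follows. The implied constants are absolute.*

| | General instances | Common instances |
|---|---|---|
| Problem A | exactly $\rho_s(\lambda,0)$ | $\dfrac{\lambda c_s}{1+\lambda c_s}\pm O\Big(\dfrac\lambda s+\dfrac1{s^2}\Big)$ |
| Problem B | between $\lambda c_s\max\Big\{1-\dfrac1s,\dfrac1{1+\lambda}\Big\}$ and $\lambda c_s$ | $\lambda c_s\pm O\Big(\dfrac\lambda s+\dfrac1{s^2}\Big)$ |

For fixed $\lambda$, the errors are of smaller order than $1-c_s$. Every entry therefore determines both the limit in $s$ and the $1/\sqrt s$ correction. For example, when the benchmark uses orthonormal supports inside an arbitrary pool, the threshold tends to $1/2$.

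## 6 Discussion

We have found the exact threshold for general dictionary selection against a well conditioned benchmark. For the other three variants we have found the first two asymptotic terms in $s$. The largest sparse eigenvalue plays no role in any of them.

The exact values of those three thresholds at a fixed $s$ remain open. In particular, for common instances with $\lambda\ll1/s^2$, our bounds leave room for a ratio that depends on $s$ alone. It would also be useful to avoid the $n^{O(s)}$ variables of DictThin and to treat losses other than least squares.

## A Proofs

### A.1 Proof of Lemma 5.1

For a draw $i$, let $Y=(w_i/z_i)e_i$. Then $\mathbb EY=w/s$. Since $K$ has unit diagonal, $\mathbb E[Y^\top KY]=s^{-1}\sum_iw_i^2/z_i$.

The vector $\hat w=\alpha(Y_1+\dots+Y_j)$ lies in $\mathcal W$ and is supported on $S$. By independence,
$$\mathbb E\hat w=\frac{\alpha j}sw,\qquad \mathbb E[\hat w^\top K\hat w]=\alpha^2\Big(\frac js\sum_i\frac{w_i^2}{z_i}+\frac{j(j-1)}{s^2}w^\top Kw\Big).$$
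Now use $f(S)\ge l(\hat w)$. ∎

### A.2 Proof of Lemma 5.2

For $w$ supported on $S$, we have $\|\sum_iw_ih_i\|^2\ge2\langle y,\sum_iw_ih_i\rangle-\|y\|^2$. Hence
$$l(w)\le\|y\|^2+\sum_{i\in S}\big(2(b_i-\langle y,h_i\rangle)w_i-\mu w_i^2\big).$$
Maximize each summand over $w_i\in\mathbb R$. ∎

### A.3 Proof of Theorem 5.3

Target $t$ accepts each draw with probability $s/m$. Given their number, the accepted draws are independent with law $z_t/s$. So the number of draws used for $S_t$ has the law of $J$. Apply Lemma 5.1 with $\alpha=\alpha_J$ and average over $J$. This shows that $\mathbb E\sum_tf_t(S_t)$ is at least the value of (5.1) at the computed point.

Let $D^*$ and supports $S_t^*$ attain $\mathrm{OPT}_\lambda$, and let $w_t=\zeta_t^{(S_t^*)}$. Pad $D^*$ to size $m$, and pad each support to size $s$ inside it. Let $x$ and $z_t$ be the resulting indicator vectors. By (3.1) and RSC on $S_t^*$,
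$$\sum_iw_{ti}^2/z_{ti}=\|w_t\|^2\le f_t(S_t^*)/\lambda.$$
The optimum of (5.1) is therefore at least $(2a_1-a_2-a_3/\lambda)\,\mathrm{OPT}_\lambda$.

Since $\alpha_j\big((j-1)/s+1/\lambda\big)=1$, we have $a_2+a_3/\lambda=a_1$. Moreover $a_1=\mathbb E\varphi(\mathrm{Binomial}(m,s/m))$, where $\varphi$ is taken with $\mu=0$. Applying (2.1) to $-\varphi$ gives $a_1\ge\rho_s(\lambda,0)$.

Singletons are admissible supports, so the optimization error is at most $\epsilon\,\mathrm{OPT}_\lambda$. Finally, (5.1) is a second-order cone program. Comparison with $w_t=0$ shows that we may impose $\|w_t\|\le2a_1\|b_t\|/a_3$. It can thus be solved to the required accuracy in polynomial time. ∎

### A.4 Tools for the Reductions

A Label Cover instance is a biregular bipartite graph $(U,V,E)$ with maps $\pi_{uv}:\Sigma_U\to\Sigma_V$. Labels $a$ of $u$ and $\beta$ of $v$ satisfy the edge $uv$ if $\pi_{uv}(a)=\beta$. We use the following theorem [1, 18], in the regular form of [10].

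*For every $\eta>0$ there are finite alphabets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish two cases:*

- **Yes:** *some labeling satisfies all edges.*
- **No:** *no labeling satisfies more than an $\eta$ fraction of the edges.*

We may assume $|U|=|V|$. Indeed, replace each $u$ by $|V|$ copies and each $v$ by $|U|$ copies, joining all copies of adjacent vertices. Choosing a random copy of each vertex shows that the optimal fraction is unchanged.

**Lemma A.1.** *In the No case, let $\Lambda$ and $\Lambda'$ assign lists of at most $Q$ labels to the vertices. Each of the following events has probability at most $Q^2\eta$.*

1. *For a uniform edge $uv$, the set $\pi_{uv}(\Lambda(u))$ meets $\Lambda'(v)$.*
2. *For a uniform $v$ with independent uniform neighbors $u,u'$, the set $\pi_{uv}(\Lambda(u))$ meets $\pi_{u'v}(\Lambda'(u'))$.*

*Proof.* For the first event, label each vertex uniformly from its list, or arbitrarily if the list is empty. An edge where the event holds is satisfied with probability at least $Q^{-2}$. For the second, choose $u'$ for every $v$ in advance and apply the first claim to the projected lists. ∎

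**Lemma A.2.** *Let $\psi$ be bounded, nondecreasing and concave on $[0,\infty)$, with $\psi(0)=0$. Then $\Psi(\nu)=\mathbb E\psi(\mathrm{Poisson}(\nu))$ has the same properties.*

*Suppose each of $M$ items has a color in $\Sigma_V$ and a group in $[P]$, where $P\ge2$. Suppose that items of equal color have equal group. Let $H:\Sigma_V\to[P]$ be uniformly random, and let $X$ count the items whose color is mapped to their group. Then*
$$\mathbb E\psi(X)\le\Psi\big(M/(P-1)\big).$$

*Proof.* The first two derivatives of $\Psi$ are the expected first and second differences of $\psi$. This gives the first claim.

Write $X=\sum_\beta M_\beta I_\beta$, where $M_\beta$ counts the items of color $\beta$ and the $I_\beta$ are independent Bernoulli$(1/P)$ variables. Since $1-e^{-1/(P-1)}\ge1/P$, replacing each $I_\beta$ by a Poisson$(1/(P-1))$ variable $Z_\beta$ can only increase the expectation.

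Next replace $M_\beta Z_\beta$ by a sum of $M_\beta$ independent copies of $Z_\beta$. This too can only increase the expectation, because
$$\psi(c+Z_1+\dots+Z_k)\ge\frac1k\sum_{r=1}^k\psi(c+kZ_r).$$
The final sum is Poisson with mean $M/(P-1)$. ∎

Both reductions use the constants
$$\theta=(\lambda-\mu)/s\le1/s,\qquad\delta=1-\mu-\theta\ge0.$$
Call $s$ unit vectors a *simplex* if their pairwise inner products are $-1/(s-1)$. Their Gram matrix $G$ satisfies $G\mathbf 1=0$. Therefore the block
$$\mu I+\theta\mathbf 1\mathbf 1^\top+\delta G\tag{A.1}$$
has eigenvalue $\lambda$ on $\mathbf 1$, and eigenvalue $(s-\lambda)/(s-1)\ge1$ on the orthogonal complement. A support with this block is admissible for $\mathrm{OPT}_\lambda$. If $b=c\mathbf 1$ on it with $c>0$, its value is $c^2s/\lambda$, attained by positive weights.

All our upper bounds allow signed weights, so they cover both choices of $\mathcal W$. If targets of unit variance are required, multiply all $b_t$ by one small factor.

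### A.5 Proof of Theorem 5.4

**Construction.** Let $P$ be a large constant. The atoms are the tuples
$$(p,j,u,a)\in[P]\times[s]\times U\times\Sigma_U,$$
and $m=Ps|U|$. There is one target for each choice of a vertex $v\in V$, neighbors $u_{pj}$ of $v$ for all $(p,j)\in[P]\times[s]$, and a map $H:\Sigma_V\to[P]$. The instance has polynomial size.

An atom is *incident* to this target if $u=u_{pj}$. It then has color $\beta=\pi_{uv}(a)$ and group $p$. It is *relevant* if in addition $H(\beta)=p$.

Fix a simplex $\sigma_1,\dots,\sigma_s$, and give each relevant atom the vector $g=e_\beta\otimes\sigma_j$. On the relevant atoms, set $K_t=\mu I+\theta\mathbf 1\mathbf 1^\top+\delta G$, where $G$ is the Gram matrix of these vectors. Extend $K_t$ by an identity block on the other atoms. Let $b_t$ be the indicator vector of the relevant atoms.

The matrix $K_t$ has unit diagonal and satisfies $K_t\succeq\mu I+\theta b_tb_t^\top$. One of $\mu,\theta$ is positive, so $b_t$ is in its range. For $s$-sparse $w$ we also get $w^\top K_tw\ge(\lambda/s)(b_t^\top w)^2$. Hence every target has value at most $s/\lambda$. Put $\Theta=Ts/\lambda$.

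**Yes case.** Select the $m$ atoms that carry the satisfying labeling. For each target, all selected incident atoms have the same color $\beta$. Those with $p=H(\beta)$ form the block (A.1). Thus $\mathrm{OPT}_\lambda\ge\Theta$.

**No case.** Fix $D$ with $|D|\le m$ and choose a uniform target. Let $M$ and $X$ count the incident and the relevant atoms of $D$. Each $u_{pj}$ is uniform on $U$, so $\mathbb EM\le Ps$.

Call the target *bad* if $M>Q$, or if two incident atoms of $D$ with different pairs $(p,j)$ have the same color. Otherwise call it *good*. This does not depend on $H$.

For each $(p,j)$, give $u$ the list $\{a:(p,j,u,a)\in D\}$, and empty any list longer than $Q$. When $M\le Q$, none of the target's lists has been emptied. Markov's inequality and Lemma A.1(2) give
$$\Pr[\text{bad}]\le Ps/Q+(Ps)^2Q^2\eta.$$

For a good target, relevant atoms of $D$ with equal color have equal vectors $g$. Those with different colors have orthogonal vectors. Consider $w$ supported on a set $S\subseteq D$ with $|S|\le s$ that contains $r\ge1$ relevant atoms. By Cauchy–Schwarz,
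$$w^\top K_tw\ge\Big(\frac{\mu+\delta}r+\theta\Big)(b_t^\top w)^2.$$
It follows that
$$f_t(S)\le\frac r{1+\theta(r-1)}=\frac s\lambda\varphi(r)\le\frac s\lambda\varphi(X).$$
If $r=0$, the value is zero.

Apply Lemma A.2 with $\psi=\varphi$ to the random choice of $H$. Then average over the rest of the target, using the concavity of $\Psi$ and $\Psi(0)=0$:
$$\frac{F(D)}\Theta\le\Pr[\text{bad}]+\Psi\Big(\frac{Ps}{P-1}\Big)\le\Pr[\text{bad}]+\frac P{P-1}\rho_s(\lambda,\mu).$$
Choose $P$ large, then $Q$ large, and then $\eta$ small. ∎

### A.6 Proof of Theorem 5.5

**Frames and views.** A *frame* $\omega$ is an $s\times s$ array with empty diagonal. For each $j<k$, the pair $(\omega_{jk},\omega_{kj})\in U\times V$ must be an edge of $E$. A uniform frame thus consists of $\binom s2$ independent uniform edges.

The *view* $\omega^{-j}$ is the frame with row $j$ deleted. A *valid labeling* of a view labels each remaining entry and satisfies each of the frame's edges whose two entries both remain.

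By biregularity and $|U|=|V|$, the view $\omega^{-j}$ of a uniform frame is uniform over
$$Z=|E|^{\binom{s-1}2}|U|^{s-1}$$
possibilities. This number does not depend on $j$.

**Atoms.** An atom is a tuple $(p,u,a,j,\upsilon,\chi)$. Here $p\in[P]$, $u\in U$, $a\in\Sigma_U$, and $j\in[s]$ is called its *index*. The entry $\upsilon$ is a view with row $j$ deleted, and $\chi$ is a valid labeling of $\upsilon$. Set $m=Ps|U|Z$.

For each $k\ne j$, the atom has one *coordinate*, named by
$$\big(p,\ u,\ a,\ \{j,k\},\ (\upsilon,\chi)\text{ with row }k\text{ also deleted}\big).$$
Its unit vector $g$ has entry $\mathrm{sign}(k-j)/\sqrt{s-1}$ at each such coordinate and is zero elsewhere. Let $G$ be the Gram matrix of these vectors over all atoms, and define
$$K=\mu I+\theta\mathbf 1\mathbf 1^\top+\delta G.$$
This matrix has unit diagonal and satisfies $K\succeq\mu I$.

**Targets.** There is one target for each choice of $v\in V$, neighbors $u_1,\dots,u_P$ of $v$, a frame $\omega$, and a map $H:\Sigma_V\to[P]$. The instance again has polynomial size.

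An atom is *incident* if $u=u_p$ and $\upsilon=\omega^{-j}$. Its color is then $\pi_{uv}(a)$ and its group is $p$. It is *relevant* if $H$ maps its color to $p$.

Let $\mathbf r$ be the indicator vector of the relevant atoms. For a rational constant $q>0$ close to $sc_s$, set
$$b_t=\theta q\mathbf 1+\mathbf r,\qquad\Theta=Ts(1+\theta q)^2/\lambda.$$
By Lemma 5.2 with $y=0$, every target has value at most $s(1+\theta q)^2/\mu$.

**Yes case.** For each $(p,u,j,\upsilon)$, select the atom that carries the satisfying labeling. Every target then has exactly $s$ relevant selected atoms, one of each index. Any two of them share one coordinate, with opposite signs. They form the block (A.1), so $\mathrm{OPT}_\lambda\ge\Theta$.

**No case: bad targets are rare.** Fix $D$ with $|D|\le m$, choose a uniform target, and define $M$ and $X$ as before. Each atom is incident with probability $1/(|U|Z)$, so $\mathbb EM\le Ps$. Call the target *bad* if one of the following holds, and *good* otherwise.

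1. $M>Q$.
2. Two incident atoms of $D$ in different groups have the same color.
3. An incident atom of $D$ with index $j$ shares coordinates with incident atoms of $D$ of two distinct indices $k,k'\ne j$.

None of these events depends on $H$. The first has probability at most $Ps/Q$. In bounding the others we empty all lists longer than $Q$, which has no effect when $M\le Q$.

For the second event, condition on $\omega$. For each $p$, give $u$ the list of all $a$ such that $D$ contains some atom $(p,u,a,j,\omega^{-j},\chi)$. By Lemma A.1(2), this event together with $M\le Q$ has probability at most $P^2Q^2\eta$.

For the third event, suppose $k<k'$. The atom of index $j$ sees both $\omega_{kk'}$ and $\omega_{k'k}$, and its labels satisfy that edge. The atom of index $k'$ agrees with it outside rows $j,k'$, and hence on $\omega_{kk'}$. Likewise, the atom of index $k$ agrees with it on $\omega_{k'k}$.

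Now condition on the whole target except this edge. The view $\omega^{-k'}$ depends only on the endpoint $\omega_{kk'}$. The labels given to that entry by the incident atoms of $D$ of index $k'$ therefore form a list determined by that endpoint. In the same way, the atoms of index $k$ give a list determined by the other endpoint. The event requires these two lists to satisfy the edge. We apply Lemma A.1(1) and sum over $k,k'$. Altogether,
$$\Pr[\text{bad}]\le Ps/Q+(P^2+s^2)Q^2\eta.$$

**No case: good targets have small value.** Fix a good target and a set $S\subseteq D$ with $|S|\le s$. Let $S$ contain $r$ relevant atoms.

We define a vector $y_0$. Consider a coordinate used by relevant atoms of $S$. If all of those using it have the same index, they have the same entry there, and $y_0$ takes that entry. At every other coordinate, $y_0$ is zero. Then $\|y_0\|^2\le r$. We claim that
$$|\langle y_0,g_i\rangle-\mathbf r_i|\le\frac1{s-1}\qquad\text{for all }i\in S.\tag{A.2}$$

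Suppose $i$ is relevant. Since the third event fails, $y_0$ agrees with $g_i$ on all but at most one of its $s-1$ coordinates, and vanishes on the exception. This gives (A.2).

Suppose $i$ is not relevant and has index $j$. We show that it shares at most one of its coordinates with relevant atoms, which also gives (A.2). Otherwise it would share the coordinates for two pairs $\{j,k\}$ and $\{j,k'\}$. Its triple $(p,u,a)$ would then be that of a relevant atom. Its view would agree with $\omega$ outside rows $j,k$ and also outside rows $j,k'$, so it would equal $\omega^{-j}$. The atom would then be relevant, a contradiction.

Apply Lemma 5.2 with
$$h_i=\big(\sqrt\theta,\ \sqrt\delta\,g_i\big),\qquad y=\Big(\sqrt\theta\,q,\ \frac{\sqrt\delta}{1-\theta}\,y_0\Big).$$
Since $\mu+\delta=1-\theta$, inequality (A.2) gives
$$|b_{ti}-\langle y,h_i\rangle|\le\frac{\mu\,\mathbf r_i}{1-\theta}+\frac1{s-1}.$$
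Consequently,
$$\begin{aligned}f_t(S)&\le\theta q^2+\frac{(\delta+\mu)r}{(1-\theta)^2}+\frac{2r}{(1-\theta)(s-1)}+\frac s{\mu(s-1)^2}\\&\le\theta q^2+\frac{s(s+1)}{(s-1)^2}\min\{X,s\}+\frac s{\mu(s-1)^2},\end{aligned}$$
where the last step uses $\theta\le1/s$ and $r\le\min\{X,s\}$.

**No case: averaging.** Lemma A.2 with $\psi(j)=\min\{j,s\}$, followed by Jensen's inequality, gives
$$\mathbb E\big[\mathbf 1_{\text{good}}\min\{X,s\}\big]\le\frac P{P-1}\,sc_s.$$
Put $\tau=(\lambda-\mu)c_s$. Choose $q$ close to $sc_s$, then $P$ large, $Q$ large and $\eta$ small. Up to an arbitrarily small error, $F(D)/\Theta$ is at most
$$\frac\lambda{(1+\tau)^2}\Big[\tau c_s+\frac{s(s+1)}{(s-1)^2}c_s+\frac1{\mu(s-1)^2}\Big]\le\frac{\lambda c_s}{1+\tau}+\frac{\lambda(3s-1+1/\mu)}{(s-1)^2}.$$
Replacing $3s-1$ by $3s$ absorbs the error. ∎

### A.7 Proof of Lemma 5.6

If $|A|\le k$, take $\xi=\mathbf 1$. Otherwise write $a=|A|$. Let $\Omega$ equal $(a-1)/(k-1)$ with probability $a(k-1)/(k(a-1))\le1$, and zero otherwise. Then
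$$\mathbb E\Omega=\frac ak,\qquad\mathbb E\Omega^2=\frac{a(a-1)}{k(k-1)}.$$
Let $\xi$ be $\Omega$ times the indicator of an independent uniform $k$-subset. An element is selected with probability $k/a$, and a pair with probability $k(k-1)/(a(a-1))$. The three identities follow. ∎

### A.8 Proof of Theorem 5.7

The linear program has polynomial size for fixed $s$, and its value is at least $\mathrm{OPT}$. Fix a target, drop its index, and put
$$\kappa=\frac s{(s-1)c_s},\qquad L=\mathbb E_{S\sim q}f(S).$$
It suffices to show that the target's expected value in $D$ is at least $\lambda L/\kappa$.

**A sparse random multiplier.** Take independent uniform variables $U_i\in[0,1]$. Let $D_0=\{i:U_i<x_i\}$ and $R=\{i:U_i<z_i\}\subseteq D_0$. Given these sets, apply Lemma 5.6 independently to $(D_0,m)$ and to $(R,s)$. The first application uses the subset $D$ returned by the algorithm.

Let $\xi$ be the coordinatewise product of the two vectors, extended by zero outside $R$. It is supported on at most $s$ atoms of $D$, and
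$$\mathbb E\xi_i=z_i,\qquad\mathbb E\xi_i\xi_j=z_iz_j\quad(i\ne j).$$
With $N'=|D_0\setminus\{i\}|$ and $N''=|R\setminus\{i\}|$, we also have
$$\mathbb E\xi_i^2=z_i\,\mathbb E\Big[\max\Big\{1,\frac{N'}{m-1}\Big\}\max\Big\{1,\frac{N''}{s-1}\Big\}\Big].$$

The mean and variance of $N'$ are at most $m$. So the first factor is $1+\Delta$, where $(\mathbb E\Delta^2)^{1/2}\le(\sqrt m+1)/(m-1)$.

The second factor has second moment at most $1+(s^2+s)/(s-1)^2\le7$. Let $N\sim\mathrm{Poisson}(s)$. By (2.1) and $\mathbb EN''\le s$, the mean of this factor is at most
$$1+\frac{\mathbb E(N-s+1)^+}{s-1}\le1+\frac{1+s(1-c_s)}{s-1}=\frac{s(2-c_s)}{s-1}<\kappa.$$
By Cauchy–Schwarz, $\Delta$ adds at most $3/(\sqrt m-1)$ to the expected product. We can therefore choose $m_0(s)$ so that $\mathbb E\xi_i^2\le\kappa z_i$ whenever $m>m_0(s)$.

**The value of the rounded weights.** Let $w=\zeta^{(S)}$ for $S\sim q$, and let $\bar w=\mathbb Ew$. By (3.1),
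$$b^\top\bar w=\mathbb E[w^\top Kw]=L,\qquad\text{so}\qquad\mathbb E\|w\|^2\le L/\lambda.$$
Cauchy–Schwarz gives $\bar w_i^2\le z_i\,\mathbb Ew_i^2$.

Let $w'$ be an independent copy of $w$. The difference $w-w'$ is $2s$-sparse, so
$$L-\bar w^\top K\bar w=\tfrac12\mathbb E\big[(w-w')^\top K(w-w')\big]\ge\lambda\big(\mathbb E\|w\|^2-\|\bar w\|^2\big).$$

Set $\hat w_i=\xi_i\bar w_i/z_i$, with $\hat w_i=0$ if $z_i=0$. Then $\hat w\in\mathcal W$ and $\mathbb E\hat w=\bar w$. The coordinates of $\hat w$ are uncorrelated and $\lambda\le1\le\kappa$, so
$$\begin{aligned}\mathbb E[\hat w^\top K\hat w]&\le\bar w^\top K\bar w-\|\bar w\|^2+\kappa\,\mathbb E\|w\|^2\\&\le L+(\kappa-\lambda)\,\mathbb E\|w\|^2\ \le\ \kappa L/\lambda.\end{aligned}$$
For $\alpha=\lambda/\kappa$ we obtain $\mathbb E\,l(\alpha\hat w)\ge2\alpha L-\alpha^2\kappa L/\lambda=\lambda L/\kappa$. ∎

### A.9 Proof of Corollary 5.8

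In both reductions, $F(D)$ is computable in polynomial time and is at most a constant multiple of $\Theta$. Suppose an algorithm's expected ratio exceeds a hard gap $r$ by a constant. Then it returns $F(D)>r\Theta$ with constant probability in the Yes case, and never in the No case. This would imply $\mathrm{NP}=\mathrm{RP}$.

For general instances, Problem A follows from Theorem 5.3 and from Theorem 5.4 with $\mu=0$. Problem B follows from Theorems 5.3 and 5.7 and from Theorem 5.4 with $\mu=\lambda$.

For common instances we may assume $s\ge3$, by enlarging the implied constants. Problem B follows from Theorem 5.7 and from Theorem 5.5 with $\mu=\lambda$.

For Problem A, let $\psi(x)=\lambda x/(1+\lambda x)$ and $Y=\min\{N,s\}/s$, where $N\sim\mathrm{Poisson}(s)$. We have $|\psi''|\le2\lambda$ on $[0,1]$, $\mathbb EY=c_s$ and $\mathrm{Var}\,Y\le1/s$. Taylor's theorem gives
$$\rho_s(\lambda,0)\ge\mathbb E\psi(Y)\ge\psi(c_s)-\lambda/s.$$
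Theorem 5.3 then yields the lower bound on the threshold.

For the upper bound, use Theorem 5.5 with $\mu=\min\{\lambda,1/s\}$. Its first term is at most $\psi(c_s)+\lambda\mu$, and its second term is $O(\lambda/s+1/s^2)$. ∎
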